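# A SHARP THRESHOLD FOR UNIFORM PATHWISE PROPAGATION OF CHAOS IN NONCONVEX GRANULAR MEDIA EQUATIONS

Claude

*Autonomous unpublished manuscript*

Malrieu proved that, for a uniformly convex interaction potential, a particle of the centered system stays at mean square distance $O(1/N)$ from the nonlinear process driven by the same noise, uniformly in time. We determine when this remains true without convexity. The potential is even, $C^2$, uniformly convex outside a ball, and its Hessian has polynomial growth. We assume that the centered equilibrium is unique and nondegenerate, and that the initial law is centered with all moments finite. Malrieu's estimate then holds if and only if $p^*>2$, where $p^*$ is the order up to which the equilibrium flow has negative moment Lyapunov exponents. When $p^*>1$, which is always the case on the line, the $p$th moment of the error is $N^{-\min(p,p^*)/2+o(1)}$ for every $p\ge1$. For the quartic double well, the estimate holds at every depth in dimension $d\ge4$, and fails for deep wells in dimension one.

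*AMS subject classifications.* Primary 65C35; secondary 60K35, 37H15, 35K55.

*Key words and phrases.* Interacting particle system, propagation of chaos, granular media equation, moment Lyapunov exponent, noise sensitivity.

## 1. Introduction

We are concerned with the particle approximation of the granular media equation on $\mathbb R^d$,

$$\frac{\partial u}{\partial t}=\nabla\cdot[\nabla u+u\nabla W*u].\tag{1.1}$$

Throughout the paper, the initial law $u_0$ is centered and has finite moments of all orders. Let $(X_0^i)$ be independent variables with law $u_0$, and let $(B^i)$ be independent Brownian motions, independent of them. The nonlinear processes solve

$$d\overline X^i_t=\sqrt2\,dB^i_t-\nabla W*u_t(\overline X^i_t)\,dt,\qquad \mathcal L(\overline X^i_t)=u_t,\qquad \overline X^i_0=X^i_0.\tag{1.2}$$

The usual system of $N$ particles has a diffusing center of mass. Malrieu [16] removed it and obtained the projected system

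$$dY^i_t=\sqrt2\,(dB^i_t-d\overline B_t)-\frac1N\sum_{j=1}^N\nabla W(Y^i_t-Y^j_t)\,dt,\qquad Y^i_0=X^i_0-\frac1N\sum_{j=1}^NX_0^j,\tag{1.3}$$

where $\overline B=N^{-1}\sum_jB^j$. We study the error

$$\mathcal E_p(N):=\sup_{t\ge0}\mathbb E\big(|Y^i_t-\overline X^i_t|^p\big).$$

Theorem 1.3 of [16] states that $\mathcal E_2(N)\le C/N$ when $W$ is even and uniformly convex, with a polynomial bound on its Hessian. Cattiaux, Guillin and Malrieu [6] obtained $\mathcal E_2(N)\le CN^{-1/(1+\alpha)}$ for degenerate convex potentials such as $|x|^{2+\alpha}$. For potentials that are convex only at infinity, their bound does not tend to zero.

Most later works on nonconvex models change the coupling or compare laws. Reflection and sticky couplings give uniform estimates for a weak interaction with confinement [10], and for a small bounded perturbation of a linear force without confinement [9]. Sharp rates for the marginals are proved in [14] under a smallness condition. Stability of the linearized equation is used on the torus in [8], and convexity of the energy along mixtures in [7]. The synchronous coupling itself has been controlled at high temperature [18], or when a confinement compensates the concavity of $W$ [17].

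Our aim is to find the exact condition under which Malrieu's estimate survives, and the rate that replaces it otherwise. Write $\langle x\rangle=(1+|x|^2)^{1/2}$. We suppose that

$$W\in C^2(\mathbb R^d)\quad\text{and}\quad W(-x)=W(x),\tag{A1}$$

$$\exists\lambda>0,\qquad \operatorname{Hess}W\ge\lambda I\ \text{ outside a ball},\tag{A2}$$

$$\exists m\ge1,\qquad |\operatorname{Hess}W(x)|\le C\langle x\rangle^{m-1}.\tag{A3}$$

An *equilibrium* is a centered probability density $u$, with finite moments, which is proportional to $e^{-W*u}$. There is always at least one (see the proof of Lemma 2.2). The last assumption rules out a phase transition.

**(A4)** There is only one equilibrium $u_\infty$. Moreover, for every nonzero $h\in L^2(u_\infty)$ orthogonal to the affine functions,

$$\mathcal Q(h):=\int h^2\,du_\infty+\iint W(x-y)h(x)h(y)\,u_\infty(dx)u_\infty(dy)>0.$$

REMARK 1.1. Uniqueness is necessary if $\mathcal E_2(N)$ is to vanish for every $u_0$, since (1.3) is ergodic and cannot stay close to two different equilibria. Assumption (A4) is not a smallness condition. It holds for all uniformly convex potentials, and for $|x|^\beta-a|x|^2+V(x)$, where $2<\beta\le4$, $a\in\mathbb R$ and $V$ is any real positive definite $C^2$ function (Section 6).

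Set $\Phi=W*u_\infty$, and let $J_t(y)$ be the Jacobian matrix of the stochastic flow of

$$dX_t=\sqrt2\,dB_t-\nabla\Phi(X_t)\,dt,\qquad X_0=y.\tag{1.4}$$

The moment Lyapunov function [2] of this flow and its threshold are

$$\Lambda(p):=\limsup_{t\to\infty}\frac1t\log\int\mathbb E\big(|J_t(y)|^p\big)\,u_\infty(dy),\qquad p^*:=\sup\{p>0:\Lambda(p)<0\},$$

with $\sup\emptyset=0$. Here is our main result.

THEOREM 1.2. *Assume* (A1)–(A4).

1. *If $1\le p<p^*$, then $\mathcal E_p(N)\le CN^{-p/2}$ for every $N$.*
2. *If $p\ge2$ and $p\ge p^*$, then $N^{p/2}\mathcal E_p(N)\to\infty$.*
3. *If $p^*>1$, then $\mathcal E_p(N)=N^{-\min(p,p^*)/2+o(1)}$ for every $p\ge1$.*

*In particular, $\mathcal E_2(N)\le C/N$ if and only if $p^*>2$.*

The threshold can be read on a Schrödinger operator. Let $\kappa(x)$ be the smallest eigenvalue of $\operatorname{Hess}\Phi(x)$.

THEOREM 1.3. *Assume* (A1)–(A4). *For every $p>0$,*

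$$-\Lambda(p)\ \ge\ \inf\Big\{\int\big(|\nabla f|^2+p\kappa f^2\big)\,du_\infty:\ f\in C_c^\infty,\ \int f^2\,du_\infty=1\Big\},\tag{1.5}$$

*with equality if $d=1$. If $\Phi$ is convex, then $p^*=\infty$. If $d=1$, then $p^*>1$, and $p^*$ is finite unless $\Phi$ is convex.*

Malrieu's setting is thus a case where $p^*=\infty$. On the line, (A1)–(A4) alone give $\mathcal E_1(N)\le C/\sqrt N$. Both sides of the threshold are met by the simplest nonconvex potential.

COROLLARY 1.4. *Let $W(x)=|x|^4/4-a|x|^2/2$ with $a\ge0$. Then* (A1)–(A4) *hold.*

1. *If $d\ge3$, then $p^*>d-2$. Hence, for $d\ge4$, $\mathcal E_2(N)\le C_a/N$ for every $a$.*
2. *If $d=1$, then $\mathcal E_2(N)\le C_a/N$ for $a\le2$. For $a\ge10$, one has $\mathcal E_2(N)=N^{-p^*/2+o(1)}$ with $1<p^*<2$. Moreover, $p^*\to1$ as $a\to\infty$.*

The slower rate concerns trajectories only. The empirical measure $\mu^N_t=N^{-1}\sum_i\delta_{Y^i_t}$ keeps the usual rate, whatever the value of $p^*$.

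THEOREM 1.5. *Assume* (A1)–(A4). *For every $p\ge1$ there is a constant $C$ such that, for every $1$-Lipschitz function $f$ and every $N$,*

$$\sup_{t\ge0}\mathbb E\big(|\mu^N_t(f)-u_t(f)|^p\big)\le CN^{-p/2}.$$

The proof has three stages.

1. In Sections 2 and 3 we show that the force felt by a particle is within $N^{-1/2}$ of the nonlinear force, uniformly in time. The principle that linear stability yields such estimates is that of Delarue and Tse [8].
2. In Section 4 we transport this error along the flow by the Alekseev–Gröbner formula, as Arnaudon and Del Moral [1] do under convexity assumptions.
3. In Section 5 we observe that (1.3) does not depend on $\overline B$, whereas (1.2) does. The error is therefore at least the sensitivity of the nonlinear process to a perturbation of size $N^{-1/2}$ of its noise. This gives the lower bounds.

The examples are treated in Section 6. The role of the zero of $\Lambda$ in the two-point motion of a flow goes back to Baxendale and Stroock [5]. Feynman–Kac bounds such as (1.5) are classical in the study of contraction under variable curvature. To our knowledge, neither a necessary and sufficient condition nor an anomalous exponent was known for the particle approximation.

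The constants are not explicit. When $p^*\le1$, which requires $d\ge2$, we prove that the rate $1/N$ fails but do not identify the true one.

*Notation.* The norm of $L^q(\mathbb P)$ is $\|\cdot\|_q$, and $|\cdot|$ is the Euclidean or operator norm. A family of random variables is $O(\delta_N)$ if, for each $q<\infty$, its $L^q$ norms are at most $C_q\delta_N$, uniformly in $N$, time and particle labels. Events are *negligible* if their probabilities are at most $C_kN^{-k}$ for every $k$, with the same uniformity. By Markov's inequality, the event that an $O(N^{-1/2})$ variable exceeds a fixed positive level is negligible. By Hölder's inequality, an $O(1)$ variable restricted to a negligible event is $O(N^{-1/2})$.

## 2. Long time behavior of the two processes

By (A2), there is $\rho\ge0$ such that

$$\operatorname{Hess}W\ge-\rho I,\qquad(\nabla W(x)-\nabla W(y))\cdot(x-y)\ge\frac\lambda2|x-y|^2-C.\tag{2.1}$$

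These bounds pass to $W*\mu$ for any probability measure $\mu$ with enough moments. Furthermore, $\operatorname{Hess}(W*\mu)\ge\frac\lambda2I$ outside a ball, which can be chosen the same for all $\mu$ in a tight family. Hence $u_\infty$ has Gaussian tails and satisfies a Poincaré inequality [4]. Since $\nabla u_\infty=-u_\infty\nabla\Phi$, the third derivatives of $\Phi$ exist and have polynomial growth.

By Theorem 2.6 of [6], equation (1.2) has a unique strong solution under (A1)–(A3), provided that the initial law has a finite moment of some order depending only on $m$. Fix an even integer $r$ larger than this order and than $2m+2$. Let $\mathcal P_M$ be the weakly compact set of centered probability measures with $\mu(|x|^r)\le M$. Denote by $S_t\mu$ the solution of (1.1) starting from $\mu$. It remains centered because $\nabla W$ is odd.

### 2.1. Moments

LEMMA 2.1.

1. *The moments of $u_t$ are bounded in time, and $Y^i_t=O(1)$. For every $M$ there is $M'$ such that $S_t\mathcal P_M\subset\mathcal P_{M'}$ for all $t$.*
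2. *For some $M$, the events $\{\mu^N_t\notin\mathcal P_M\}$ are negligible.*
3. *If $\mu\in\mathcal P_M$, a diffusion with noise $\sqrt2\,dB$ and drift $-\nabla W*S_t\mu$, started from $y$ at any time, has $L^q$ norms at most $C_{q,M}\langle y\rangle$.*

PROOF. As in [6], let $Z$ be the difference of two particles, or of two independent nonlinear processes. For even $q$, Itô's formula and (2.1) give

$$d|Z_t|^q\le(C_q-c|Z_t|^q)\,dt+2q|Z_t|^{q-2}Z_t\cdot d\beta_t,\tag{2.2}$$

where $\beta=(B^i-B^j)/\sqrt2$. For a centered measure, $\mu(|x|^q)\le\iint|x-y|^q\mu(dx)\mu(dy)$. This proves the first point.

Average (2.2) with $q=r$ over all pairs, and put $V_t=N^{-2}\sum_{i,j}|Y^i_t-Y^j_t|^r$. Then $V_t\le V_0+C+\int_0^te^{-c(t-s)}dH_s$, where $H$ is a martingale whose bracket has density $O(1/N)$. The stochastic integral is $O(N^{-1/2})$, and $V_0\le C+O(N^{-1/2})$. The second point follows.

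The third point follows from Itô's formula and the bound $x\cdot\nabla W*S_t\mu(x)\ge\frac\lambda4|x|^2-C_M$. □

### 2.2. Convergence to equilibrium

LEMMA 2.2. *If $\mu_n\in\mathcal P_M$ and $t_n\to\infty$, then $S_{t_n}\mu_n\to u_\infty$ weakly.*

PROOF. Consider the free energy and its dissipation,

$$\eta(u)=\int u\log u+\frac12\int W*u\,du,\qquad \mathcal I(u)=\int|\nabla\log u+\nabla W*u|^2\,du.$$

The functional $\eta$ is lower semicontinuous and bounded below on each $\mathcal P_M$. The drift of (1.2) has finite energy. By Girsanov's theorem, the relative entropy of $S_1\mu$ with respect to $\mu*\mathcal N(0,2I)$ is bounded on $\mathcal P_M$. The latter measure has a bounded density, so $\eta(S_1\mu)\le C_M$. The entropy balance for drifts of finite energy [12], together with Itô's formula for the interaction term, gives

$$\eta(S_t\mu)+\int_s^t\mathcal I(S_\tau\mu)\,d\tau=\eta(S_s\mu)\qquad\text{whenever }\eta(S_s\mu)<\infty.$$

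We may therefore choose $s_n\in[1,t_n]$ such that $\nu_n=S_{s_n}\mu_n$ satisfies $\mathcal I(\nu_n)\to0$.

The functions $\sqrt{\nu_n}$ are bounded in $H^1(\mathbb R^d)$. By the Rellich and Sobolev theorems and the moment bound, a subsequence of $\nu_n$ converges in $L^1$ to some $\nu$, and is bounded in $L^{1+\varepsilon}$ for some $\varepsilon>0$. Hence $\eta(\nu_n)\to\eta(\nu)$, and $2\nabla\sqrt\nu+\sqrt\nu\,\nabla W*\nu=0$. Thus $\nu$ is an equilibrium, so $\nu=u_\infty$ by (A4), and $\eta(\nu_n)\to\eta(u_\infty)$.

Any limit point $\mu$ of $S_{t_n}\mu_n$ consequently satisfies $\eta(\mu)\le\eta(u_\infty)$. The same argument, applied to the solution starting from $\mu$, gives $\eta(\mu)-\int_0^\infty\mathcal I(S_t\mu)\,dt=\eta(u_\infty)$. The integral must vanish, so $S_t\mu=u_\infty$ for almost every $t$, and $\mu=u_\infty$. □

PROPOSITION 2.3. *For every bounded Lipschitz function $f$ and every $\delta>0$, there is $T$ such that the events $\{|\mu^N_t(f)-u_\infty(f)|>\delta\}$, $t\ge T$, are negligible.*

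PROOF. Take $M$ from Lemma 2.1(2). By Lemma 2.2, choose $T$ such that $|S_T\mu(f)-u_\infty(f)|\le\delta/2$ on $\mathcal P_M$. Let $s=t-T$. We condition on the past at time $s$, and work on the event $\mu:=\mu^N_s\in\mathcal P_M$.

For $\tau\in[s,t]$, the processes $X^i_\tau=Y^i_\tau+\sqrt2(\overline B_\tau-\overline B_s)$ form the unprojected particle system. Let $Z^i$ start from $Y^i_s$, with noise $\sqrt2\,dB^i$ and drift $-\nabla W*S_{\tau-s}\mu$. The $Z^i_\tau$ are conditionally independent, the average of their conditional laws is $S_{\tau-s}\mu$, and they are $O(1)$ by Lemma 2.1. The Marcinkiewicz–Zygmund inequality, applied given $Z^i$, shows that

$$\varepsilon^i_\tau:=\frac1N\sum_j\nabla W(Z^i_\tau-Z^j_\tau)-\nabla W*S_{\tau-s}\mu(Z^i_\tau)=O(N^{-1/2}).$$

The potential $(2N)^{-1}\sum_{i,j}W(x_i-x_j)$ has Hessian at least $-\rho I$. By Gronwall's lemma,

$$\Big(\frac1N\sum_i|X^i_t-Z^i_t|^2\Big)^{1/2}\le e^{\rho T}\int_s^t\Big(\frac1N\sum_i|\varepsilon^i_\tau|^2\Big)^{1/2}d\tau=O(N^{-1/2}).$$

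Conditional independence also gives $N^{-1}\sum_if(Z^i_t)-S_T\mu(f)=O(N^{-1/2})$. Hence $\mu^N_t(f)-S_T\mu(f)=O(N^{-1/2})$ on the event considered, whose complement is negligible. □

### 2.3. The flow of a tagged particle

Put $\Phi_t=W*u_t$. Let $X_{s,t}(y)$ be the flow of $dX=\sqrt2\,dB-\nabla\Phi_t(X)\,dt$, let $J_{s,t}(y)$ be its Jacobian matrix, and let $P_{s,t}$ be its transition operators. The noise is additive, so the flow is defined path by path, and

$$\partial_tJ_{s,t}=-\operatorname{Hess}\Phi_t(X_{s,t})J_{s,t},\qquad|J_{s,t}|\le e^{\rho(t-s)}.$$

When $u_0=u_\infty$ we recover (1.4). We then write $P_t$ for the semigroup and $L=\Delta-\nabla\Phi\cdot\nabla$ for its generator.

By Lemmas 2.1 and 2.2, $\Phi_t\to\Phi$ in $C^2_{\rm loc}$. Continuous dependence for ordinary differential equations then gives the following property.

**(C)** After a time shift of the noise, $X_{s,s+\tau}(y)$ and $J_{s,s+\tau}(y)$ converge as $s\to\infty$ to the flow of (1.4) and its Jacobian. The convergence is almost sure and in every $L^q$, locally uniformly in $(\tau,y)$.

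LEMMA 2.4. *Let $\tau=t-s>0$ and $|f(y)|\le\langle y\rangle^m$. Then*

$$|\nabla P_{s,t}f(y)|\le C\tau^{-1/2}e^{-c\tau}\langle y\rangle^m.$$

*If also $|\nabla f(y)|\le\langle y\rangle^m$, the factor $\tau^{-1/2}$ can be removed.*

PROOF. The kernels $P_{s,s+1}$ admit $\langle y\rangle^m$ as a geometric Lyapunov function, uniformly in $s$. They satisfy a uniform minorization on each ball, since the drift is locally bounded uniformly in time. Under these two conditions, Harris' theorem in the form of [13] gives a strict one-step contraction of a weighted oscillation seminorm. Both the seminorm and the contraction factor depend only on the constants in the conditions. Composing the steps, we get

$$|P_{s,t}f(y)-P_{s,t}f(0)|\le Ce^{-c\tau}\langle y\rangle^m.$$

Put $h=\min(\tau,1)$. The Bismut–Elworthy–Li formula [11] and the bound on $J$ give

$$|\nabla P_{s,t}f(y)|\le Ch^{-1/2}\big\|P_{s+h,t}f(X_{s,s+h}(y))-P_{s+h,t}f(0)\big\|_2.$$

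The first claim follows, with a smaller $c$. For the second, when $\tau\le1$, use $\nabla P_{s,t}f=\mathbb E[J_{s,t}^{\mathsf T}\nabla f(X_{s,t})]$. □

## 3. Fluctuations of the force field

### 3.1. A Volterra equation

We first give the particles a small, stable center of mass. Let

$$d\zeta_t=\sqrt2\,d\overline B_t-\zeta_t\,dt,\qquad\zeta_0=\frac1N\sum_jX_0^j.$$

Then $\zeta_t=O(N^{-1/2})$. Set $\widehat X^i_t=Y^i_t+\zeta_t$, and let $\widehat\mu_t$ be the corresponding empirical measure. With $b(x,y)=\nabla W(x-y)+y$, we have $\widehat X^i_0=X^i_0$ and

$$d\widehat X^i_t=\sqrt2\,dB^i_t-\big[\nabla\Phi_t+\xi_t\big](\widehat X^i_t)\,dt,\qquad\xi_t(x):=\int b(x,y)\,(\widehat\mu_t-u_t)(dy).\tag{3.1}$$

We measure vector fields in the space $E$ with norm

$$\|\xi\|_E=\sup_x\langle x\rangle^{-m-1}\Big(|\xi(x)|+\sup_{0<|x'-x|\le1}\frac{|\xi(x)-\xi(x')|}{|x-x'|^{1/4}}\Big).$$

By Lemma 2.1, $\|\xi_t\|_E=O(1)$. This section improves that bound as follows.

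PROPOSITION 3.1. *One has $\|\xi_t\|_E=O(N^{-1/2})$, uniformly in time.*

Let $f$ be a function whose gradient has polynomial growth. By interior parabolic regularity, $P_{s,t}f$ solves the backward equation classically for $s<t$. Itô's formula yields

$$\begin{aligned}(\widehat\mu_t-u_t)(f)={}&(\widehat\mu_0-u_0)(P_{0,t}f)+\frac{\sqrt2}N\sum_i\int_0^t\nabla P_{s,t}f(\widehat X^i_s)\cdot dB^i_s\\&-\int_0^t\widehat\mu_s(\nabla P_{s,t}f\cdot\xi_s)\,ds.\end{aligned}\tag{3.2}$$

Let $\Gamma_{s,t}(x,y)$ be the Jacobian matrix in $y$ of $P_{s,t}[b(x,\cdot)](y)$, and define

$$K_{s,t}[\mu]\xi(x)=\int\Gamma_{s,t}(x,y)\xi(y)\,\mu(dy).$$

Taking for $f$ the components of $b(x,\cdot)$, we obtain

$$\xi_t+\int_0^tK_{s,t}[\widehat\mu_s]\xi_s\,ds=\chi_t,\tag{3.3}$$

where $\chi_t(x)$ is the sum of the first two terms on the right of (3.2).

Apply Lemma 2.4 to $b(x,\cdot)$ and to $b(x,\cdot)-b(x',\cdot)$. For $|x-x'|\le1$, the increment of $\Gamma_{s,t}$ is at most $C\min(1,|x-x'|\tau^{-1/2})e^{-c\tau}\langle x\rangle^m\langle y\rangle^m$, where $\tau=t-s$. Hence

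$$|\Gamma_{s,t}(x,y)|+\frac{|\Gamma_{s,t}(x,y)-\Gamma_{s,t}(x',y)|}{|x-x'|^{1/2}}\le\omega(t-s)\langle x\rangle^m\langle y\rangle^m,\qquad\omega(\tau)=C\tau^{-1/4}e^{-c\tau}.\tag{3.4}$$

In particular,

$$\|K_{s,t}[\mu]\xi\|_E\le\omega(t-s)\int\langle y\rangle^m|\xi(y)|\,\mu(dy).\tag{3.5}$$

Since $\omega$ is square integrable, the Marcinkiewicz–Zygmund and Burkholder inequalities give

$$\|\chi_t(x)\|_q+\frac{\|\chi_t(x)-\chi_t(x')\|_q}{|x-x'|^{1/2}}\le C_q\langle x\rangle^mN^{-1/2}.$$

For $q>4d$, apply Kolmogorov's criterion on a cube of fixed size around each $z\in\mathbb Z^d$, and sum the $q$th powers. The extra weight in $\|\cdot\|_E$ produces the convergent series $\sum_z\langle z\rangle^{-q}$. Therefore

$$\|\chi_t\|_E=O(N^{-1/2}).\tag{3.6}$$

### 3.2. Stability at equilibrium

Let $K_\tau$ be the operator $K_{0,\tau}[u_\infty]$ built from the equilibrium flow.

LEMMA 3.2. *There is a constant $C_0$ with the following property. If $\xi$ and $F$ are random processes, locally bounded in $E$, such that $\xi_t+\int_0^tK_{t-s}\xi_s\,ds=F_t$, then for every $q\ge1$,*

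$$\sup_t\big\|\,\|\xi_t\|_E\big\|_q\le C_0\sup_t\big\|\,\|F_t\|_E\big\|_q.$$

PROOF. Let $\mathcal G$ be the subspace of $L^2(u_\infty;\mathbb R^d)$ made of the gradients of functions in $H^1(u_\infty)$. It is closed by the Poincaré inequality. Let $\pi$ be the orthogonal projection on $\mathcal G$. The relation $e^{-\tau\mathcal A_0}\nabla f=\nabla P_\tau f$ defines a self-adjoint semigroup on $\mathcal G$. The quadratic form of $\mathcal A_0$ at $\nabla f$ is $\int(Lf)^2du_\infty$. Introduce the bounded symmetric operator

$$\mathcal Kv(x)=\int\big(I-\operatorname{Hess}W(x-y)\big)v(y)\,u_\infty(dy).$$

By symmetry of the semigroup, $K_\tau=\mathcal Ke^{-\tau\mathcal A_0}\pi$.

We claim that $\mathcal A=\mathcal A_0+\pi\mathcal K$ is bounded below on $\mathcal G$ by a positive constant. Put $h=-Lf$. Integrating by parts in each variable shows that the form of $\mathcal A$ at $\nabla f$ is

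$$\mathcal Q(h)+|e|^2,\qquad e=\int xh\,du_\infty.$$

The function $\partial_e\Phi$ has mean zero and satisfies

$$\int x\,\partial_e\Phi\,du_\infty=e,\qquad\partial_e\Phi+W*(u_\infty\partial_e\Phi)=0.$$

Thus $h_0=h-\partial_e\Phi$ is orthogonal to the affine functions, and $\mathcal Q(h)=\mathcal Q(h_0)$. By (A4), $\mathcal Q(h)+|e|^2$ is positive for every nonzero $h$ with mean zero. This form is a compact perturbation of $\int h^2du_\infty$, so it is at least $c\int h^2du_\infty$. The Poincaré inequality gives $\int h^2du_\infty\ge c\int|\nabla f|^2du_\infty$, which proves the claim.

Now set $v_t=\int_0^te^{-(t-s)\mathcal A_0}\pi\xi_s\,ds$. Then $\xi_t=F_t-\mathcal Kv_t$, so that $v_t=\int_0^te^{-(t-s)\mathcal A}\pi F_s\,ds$. Consequently,

$$\|\xi_t\|_{L^2(u_\infty)}\le C\|F_t\|_E+C\int_0^te^{-c(t-s)}\|F_s\|_E\,ds.$$

By (3.5), we also have

$$\|\xi_t\|_E\le\|F_t\|_E+C\int_0^t\omega(t-s)\|\xi_s\|_{L^2(u_\infty)}\,ds.$$

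Minkowski's inequality completes the proof. □

### 3.3. Proofs of Proposition 3.1 and Theorem 1.5

Choose $M$ such that the events $\{\widehat\mu_t(|x|^r)>M\}$ are negligible. Let $(f_k)$ be a sequence of bounded Lipschitz functions that determines weak convergence. Let $\mathcal U_n$ be the set of probability measures $\mu$ such that $\mu(|x|^r)\le M$ and $|\mu(f_k)-u_\infty(f_k)|\le1/n$ for $k\le n$. Put

$$\varepsilon_n(\tau)=\sup\big\{\|K_{s,s+\tau}[\mu]-K_\tau\|_{E\to E}:\ s\ge n,\ \mu\in\mathcal U_n\big\}.$$

We first check that $\varepsilon_n(\tau)\to0$ for each $\tau>0$. Take $s_n\ge n$, $\mu_n\in\mathcal U_n$ and $\|v_n\|_E\le1$. Along a subsequence, $v_n$ converges locally uniformly to some $v$. By (C), $\Gamma_{s_n,s_n+\tau}(x,y)$ converges to its equilibrium version, locally uniformly in $y$. Since $r>2m+1$, both $K_{s_n,s_n+\tau}[\mu_n]v_n$ and $K_\tau v_n$ converge pointwise to $K_\tau v$.

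By (3.4), these two sequences are bounded for the norm with weight $\langle x\rangle^{-m}$ and Hölder exponent $1/2$. They are therefore relatively compact in $E$, and their difference tends to zero in $E$. This proves that $\varepsilon_n(\tau)\to0$.

Since $\varepsilon_n\le C\omega$, we can fix $n$ such that $C_0\int_0^\infty\varepsilon_n\le1/2$. By Proposition 2.3, there is $T\ge n$ such that the events $\{\widehat\mu_s\notin\mathcal U_n\}$, $s\ge T$, are negligible.

Let $a(t)=\|\,\|\xi_t\|_E\|_q$, which is a bounded function. Split the integrand of (3.3) according to whether $\widehat\mu_s(|x|^r)\le M$. By (3.5) and (3.6),

$$a(t)\le CN^{-1/2}+C\int_0^t\omega(t-s)a(s)\,ds.$$

Gronwall's lemma for integrable kernels gives $a(t)\le CN^{-1/2}$ on $[0,T]$.

Next, write (3.3) in the form of Lemma 3.2, with

$$F_t=\chi_t+\int_0^t\big(K_{t-s}-K_{s,t}[\widehat\mu_s]\big)\xi_s\,ds.$$

The term $\chi_t$, the times $s\le T$ and the events $\{\widehat\mu_s\notin\mathcal U_n\}$ for $s>T$ contribute $O(N^{-1/2})$ in $E$. The rest has $L^q$ norm at most $(2C_0)^{-1}\sup a$. Lemma 3.2 gives $\sup a\le CN^{-1/2}+\frac12\sup a$, which proves Proposition 3.1.

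Finally, let $f$ be $1$-Lipschitz with $f(0)=0$. By Lemma 2.4 and Proposition 3.1, each term on the right of (3.2) is $O(N^{-1/2})$. Since $|\mu^N_t(f)-\widehat\mu_t(f)|\le|\zeta_t|$, Theorem 1.5 follows. □

## 4. Uniform propagation of chaos below the threshold

For the equilibrium flow and $p\ge1$, set

$$g_p(t)=\Big(\int\mathbb E|J_t(y)|^p\,u_\infty(dy)\Big)^{1/p},\qquad G_p(t)=\sup_y\|J_t(y)\|_p.$$

The function $G_p$ is submultiplicative by the Markov property.

The function $\Lambda$ is convex by Hölder's inequality, and $\Lambda(0)=0$. It is finite, because $|J_t|$ lies between $\exp(-\int_0^t|\operatorname{Hess}\Phi(X_s)|ds)$ and $e^{\rho t}$. Hence, for $p>0$, $\Lambda(p)<0$ exactly when $p<p^*$. If $p^*>0$, then $\Lambda(p)>0$ for $p>p^*$.

LEMMA 4.1. *For every $p\ge1$,*

$$G_p(t)\le C\max_{0\le\tau\le t}e^{-\lambda(t-\tau)/2}g_p(\tau).\tag{4.1}$$

*If $1\le p<p^*$, the time-dependent flow satisfies $\sup_y\|J_{s,t}(y)\|_p\le Ce^{-c(t-s)}$.*

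PROOF. Let $\mathcal B$ be a closed ball outside which the Hessians of $\Phi$ and of all the $\Phi_t$ are at least $\frac\lambda2I$. The Jacobian contracts at rate $\lambda/2$ until the trajectory enters $\mathcal B$. The strong Markov property gives

$$\sup_y\|J_{s,s+t}(y)\|_p\le\sup_{0\le\tau\le t}e^{-\lambda(t-\tau)/2}\sup_{s'\ge s,\ y\in\mathcal B}\|J_{s',s'+\tau}(y)\|_p.\tag{4.2}$$

Consider the equilibrium flow. For $\tau\ge1$, put $\varphi(y)=\mathbb E|J_{\tau-1}(y)|^p$. The parabolic Harnack inequality [3], applied to the nonnegative solution $P_t\varphi$, gives $\sup_{\mathcal B}P_1\varphi\le C\inf_{\mathcal B}P_2\varphi$, with $C$ independent of $\varphi$. For $y\in\mathcal B$, we deduce

$$\mathbb E|J_\tau(y)|^p\le e^{p\rho}P_1\varphi(y)\le C\,u_\infty(P_2\varphi)=C\,g_p(\tau-1)^p.$$

For $\tau\le1$, use $|J_\tau|\le e^\rho$ and $g_p(0)=1$. Inserting these bounds in (4.2) proves (4.1).

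Suppose now that $p<p^*$. Then $G_p(t)\to0$, so we can fix $t$ such that $e^{-\lambda(t-\tau)/2}G_p(\tau)\le1/4$ for all $\tau\le t$. By (C), the right side of (4.2) is at most $1/2$ for all large $s$. We conclude by the Markov property, bounding the initial time interval and the last incomplete step by $|J_{s,s'}|\le e^{\rho(s'-s)}$. □

PROOF OF THEOREM 1.2(1). Let the flow be driven by $B^i$. By (3.1), the path $s\mapsto X_{s,t}(\widehat X^i_s)$ is absolutely continuous. It goes from $\overline X^i_t$ to $\widehat X^i_t$, and differentiating it gives

$$\widehat X^i_t-\overline X^i_t=-\int_0^tJ_{s,t}(\widehat X^i_s)\,\xi_s(\widehat X^i_s)\,ds.$$

The random map $J_{s,t}(\cdot)$ is independent of the past at time $s$. By Lemma 4.1 and Proposition 3.1,

$$\|\widehat X^i_t-\overline X^i_t\|_p\le C\int_0^te^{-c(t-s)}\big\|\,\|\xi_s\|_E\,\langle\widehat X^i_s\rangle^{m+1}\big\|_p\,ds\le\frac C{\sqrt N}.$$

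It remains to recall that $Y^i_t-\widehat X^i_t=-\zeta_t=O(N^{-1/2})$. □

## 5. Lower bounds

### 5.1. Resampling the center of mass

Let $B$ and $\beta$ be independent Brownian motions, and set

$$B'=(1-1/N)B+\theta_N\beta,\qquad\theta_N^2=2/N-1/N^2.$$

Let $X$ and $X'$ solve (1.4), driven by $B$ and $B'$, from a common independent initial point with law $u_\infty$. Both processes are stationary. Put $D=X'-X$.

LEMMA 5.1. *For all $t\ge0$ and $p\ge1$, $\|D_t\|_p\le2\,\mathcal E_p(N)^{1/p}$.*

PROOF. The system $Y$ is a function of the initial data and of $(B^j-\overline B)_j$. These are independent of $\overline B$.

Fix $s$, and replace the increments of $\overline B$ after time $s$ by an independent copy. This leaves $Y$ unchanged and preserves the joint law of all the Brownian motions. It turns $\overline X^1$ into a process $\widetilde X^1$ such that $(Y^1,\widetilde X^1)$ and $(Y^1,\overline X^1)$ have the same law. Hence

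$$\|\widetilde X^1_{s+t}-\overline X^1_{s+t}\|_p\le2\,\mathcal E_p(N)^{1/p}.$$

The two processes agree at time $s$. Afterwards they are driven by Brownian motions with correlation $1-1/N$. By Lemma 2.2 and (C), the pair at time $s+t$ converges in law to $(X'_t,X_t)$ as $s\to\infty$. Fatou's lemma concludes the proof. □

We now linearize $D$ along $X$. In the rest of this section, $J_{s,t}$ is the Jacobian of the equilibrium flow driven by $B$, taken at $X_s$. Define

$$Z_t=\int_0^tJ_{s,t}\,d\beta_s,\qquad R_t=\nabla\Phi(X'_t)-\nabla\Phi(X_t)-\operatorname{Hess}\Phi(X_t)D_t.$$

The first expression is a Wiener integral, conditionally on $X$. Since the third derivatives of $\Phi$ have polynomial growth,

$$|R_t|\le w_t|D_t|^2\qquad\text{with }w_t=O(1).\tag{5.1}$$

Let $dU_t=dB_t-U_t\,dt$ with $U_0=0$, and put $\widetilde D=D+\sqrt2\,U/N$. Then

$$d\widetilde D_t=-\big[\operatorname{Hess}\Phi(X_t)\widetilde D_t+\widetilde R_t\big]dt+\sqrt2\,\theta_N\,d\beta_t,\qquad\widetilde R_t=R_t+\frac{\sqrt2}N\big(I-\operatorname{Hess}\Phi(X_t)\big)U_t.$$

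Variation of constants gives $\sqrt2\,\theta_NZ_t=\widetilde D_t+\int_0^tJ_{s,t}\widetilde R_s\,ds$. The process $\widetilde R$ is adapted, so for $q\ge1$,

$$\frac{\|Z_t\|_q}{\sqrt N}\le\|D_t\|_q+\frac CN+\int_0^tG_q(t-s)\Big(\|R_s\|_q+\frac CN\Big)ds.\tag{5.2}$$

Given $X$, the vector $Z_t$ is centered Gaussian, and the trace of its covariance is at least $\int_0^t|J_{s,t}|^2ds$. Moreover, $|J_{k,t}|\le e^\rho|J_{s,t}|$ for $k\le s\le\min(k+1,t)$. By stationarity,

$$\|Z_t\|_q\ge c\,g_q(t)\quad(t\ge1),\qquad\mathbb E|Z_n|^p\ge c\sum_{k=1}^ng_p(k)^p\quad(p\ge2,\ n\in\mathbb N).\tag{5.3}$$

The second bound uses $(\sum_ka_k^2)^{p/2}\ge\sum_ka_k^p$ for nonnegative $a_k$.

### 5.2. Proof of Theorem 1.2(2)

The process $B'-B$ is a Brownian motion with variance $2/N$ per unit time. Since $\operatorname{Hess}\Phi\ge-\rho I$, Itô's formula and Gronwall's lemma give $\|D_s\|_q\le C_{q,t}N^{-1/2}$ for $s\le t$ and every $q$. By (5.1), $\|R_s\|_p\le C_{p,t}/N$ for $s\le t$. Lemma 5.1 and (5.2) therefore imply

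$$\liminf_{N\to\infty}\sqrt N\,\mathcal E_p(N)^{1/p}\ge\frac12\sup_t\|Z_t\|_p>0\qquad(p\ge1).\tag{5.4}$$

Suppose that $p\ge2$ and that the left side is finite. By (5.3), $g_p(k)\to0$. Since $g_p(t)\le e^\rho g_p(\lfloor t\rfloor)$, the bound (4.1) gives $G_p(t)\to0$. By submultiplicativity, the decay is exponential. Hence $\Lambda(p)<0$, that is, $p<p^*$. □

### 5.3. Proof of Theorem 1.2(3)

We shall use the following consequence of Hölder's inequality. If $A$ and $w$ are nonnegative and $O(1)$, then

$$\mathbb E(A^pw)\le C_\delta\,(\mathbb EA^p)^{1-\delta}\qquad(0<\delta<1).\tag{5.5}$$

For $p<p^*$, the result follows from the first point of the theorem and (5.4). Assume then that $1<p^*\le p$. Take $1\le p_0<p^*$. Since $Y^i_t-\overline X^i_t=O(1)$, (5.5) gives

$$\mathcal E_p(N)\le C\,\mathcal E_{p_0}(N)^{1-\delta}\le CN^{-p_0(1-\delta)/2}.$$

Letting $p_0\uparrow p^*$ and $\delta\downarrow0$ proves the upper bound.

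For the lower bound, fix $q>p^*$ and put $\ell=\Lambda(q)/(2q)>0$. The continuous function $e^{-\ell\tau}g_q(\tau)$ is unbounded. Hence there are arbitrarily large times $t$ at which it attains its maximum over $[0,t]$. At such a time, $g_q(t)\ge e^{\ell t}$, and (4.1) yields

$$G_q(\tau)\le Cg_q(t)e^{-\ell(t-\tau)}\quad(\tau\le t),\qquad\text{so that}\qquad\int_0^tG_q\le Cg_q(t).$$

The constants do not depend on $t$.

Divide (5.2) by $g_q(t)$, use (5.3), and let $t\to\infty$ along these times, with $N$ fixed. Since $\|D_t\|_q$ is bounded, we get

$$\sup_s\|R_s\|_q\ge\frac c{\sqrt N}-\frac CN.$$

Suppose first that $p\le2p^*$. By (5.1), $|R_s|^q\le|D_s|^pw'_s$ with $w'_s=O(1)$. By (5.5) and Lemma 5.1, for large $N$,

$$cN^{-q/2}\le C\,\mathcal E_p(N)^{1-\delta}.$$

Letting $q\downarrow p^*$ and $\delta\downarrow0$ gives $\mathcal E_p(N)\ge N^{-p^*/2+o(1)}$.

If $p>2p^*$, Hölder's inequality gives

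$$\mathcal E_{2p^*}\le\mathcal E_p^{\,\vartheta}\,\mathcal E_{p_0}^{\,1-\vartheta},\qquad\vartheta=\frac{2p^*-p_0}{p-p_0}.$$

We insert the lower bound just obtained for $\mathcal E_{2p^*}$ and the bound $\mathcal E_{p_0}\le CN^{-p_0/2}$, and then let $p_0\uparrow p^*$. This completes the proof. □

## 6. Examples

### 6.1. Checking the absence of phase transition

PROPOSITION 6.1. *Under* (A1)–(A3), *assumption* (A4) *holds in each of the following cases.*

1. *The potential $W$ is uniformly convex.*
2. *One has $\iint W(x-y)\,\nu(dx)\nu(dy)\ge0$ for every signed measure $\nu$ with finite absolute moments, zero mass and zero first moment.*

PROOF. In the first case, let $\operatorname{Hess}W\ge\lambda I$ everywhere. Two centered nonlinear processes with the same noise approach each other exponentially fast in $L^2$, which gives uniqueness. For $f\in C_c^\infty$ and $h=-Lf$, Bochner's formula gives

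$$\begin{aligned}\mathcal Q(h)={}&\int|\operatorname{Hess}f|_{\rm HS}^2\,du_\infty\\&+\frac12\iint\operatorname{Hess}W(x-y)\big[\nabla f(x)-\nabla f(y)\big]^{\otimes2}\,u_\infty(dx)u_\infty(dy).\end{aligned}$$

Thus $\mathcal Q(h)\ge\lambda\operatorname{Var}_{u_\infty}(\nabla f)$. This inequality extends to the domain of $L$, of which $C_c^\infty$ is a core. Every $h$ with mean zero is of the form $-Lf$, and $\int\nabla f\,du_\infty=\int xh\,du_\infty$. Nondegeneracy follows.

In the second case, $\mathcal Q(h)\ge\int h^2du_\infty$ when $h$ is orthogonal to the affine functions. If $u$ and $u'$ are equilibria and $\nu=u-u'$, then

$$0\le\int(u-u')\log\frac u{u'}=-\iint W(x-y)\,\nu(dx)\nu(dy)\le0,$$

so $u=u'$. □

REMARK 6.2. The second condition is stable under sums and holds for positive definite functions. The potential $|x|^2$ contributes zero, and $|x|^4$ contributes $2(\int|x|^2d\nu)^2+4|\int xx^{\mathsf T}d\nu|_{\rm HS}^2$. For $2<\beta<4$, the condition holds for $|x|^\beta$ because this function is a positive multiple of

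$$\int\Big(\cos(k\cdot x)-1+\frac{(k\cdot x)^2}2\Big)|k|^{-d-\beta}\,dk.$$

This property of power laws is known; see Lopes [15]. It justifies Remark 1.1.

### 6.2. Proof of Theorem 1.3

We have $|J_t|\le\exp(-\int_0^t\kappa(X_s)ds)$, with equality if $d=1$. Let $H=-L+p\kappa$, acting on $L^2(u_\infty)$. The Feynman–Kac formula gives

$$\int\mathbb E|J_t(y)|^p\,u_\infty(dy)\le(1,e^{-tH}1),$$

again with equality if $d=1$. This proves (1.5).

For bounded $f$, positivity gives $(f,e^{-tH}f)\le\|f\|_\infty^2(1,e^{-tH}1)$. Bounded functions are dense, so the exponential decay rate of $(1,e^{-tH}1)$ is the bottom of the spectrum of $H$. This proves the equality in dimension one.

If $\Phi$ is convex, then $\kappa\ge0$ everywhere and $\kappa\ge\lambda/2$ outside a ball. The Poincaré inequality then shows that the infimum in (1.5) is positive for every $p>0$.

Let $d=1$. For $f\in C_c^\infty$ with primitive $F$, Bochner's formula and the Poincaré inequality give

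$$\int(f'^2+\Phi''f^2)\,du_\infty=\int(LF)^2\,du_\infty\ge c\int f^2\,du_\infty.$$

Hence $\Lambda(1)<0$ and $p^*>1$. If $\Phi''<0$ on an interval, a test function supported there shows that $\Lambda(p)>0$ for large $p$. □

### 6.3. The double well: proof of Corollary 1.4

Assumptions (A1)–(A3) are clear, and (A4) follows from Remark 6.2. By uniqueness, $u_\infty$ is radial. Writing $m_2=u_\infty(|x|^2)$, we find, up to an additive constant,

$$\Phi(x)=\frac{|x|^4}4-\alpha\frac{|x|^2}2,\qquad\alpha=a-\Big(1+\frac2d\Big)m_2.$$

Let $d\ge3$ and $p=d-2$. Here $\kappa(x)=|x|^2-\alpha=x\cdot\nabla\Phi(x)/|x|^2$. The integration by parts behind Hardy's inequality gives

$$\int\big(|\nabla f|^2+p\kappa f^2\big)\,du_\infty=\int\Big|\nabla f+pf\frac x{|x|^2}\Big|^2du_\infty.$$

By Hardy's inequality, this identity extends to the form domain of $H$. Since $\kappa$ tends to infinity, the infimum in (1.5) is attained on this domain. If it were zero, the minimizer would be a nonzero multiple of $|x|^{-p}$, whose gradient is not square integrable near the origin. Hence $\Lambda(d-2)<0$, which proves the first point.

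Let $d=1$. The second moment of the density proportional to $e^{-x^4/4+\alpha x^2/2}$ increases with $\alpha$. At $\alpha=0$ it equals $2\Gamma(3/4)/\Gamma(1/4)>2/3$. Since $a=\alpha+3m_2$, the condition $a\le2$ forces $\alpha<0$. Then $\Phi$ is convex and $p^*=\infty$.

The identity $u_\infty(x\Phi')=1$ gives $m_2^2\le1+\alpha m_2$. If $\alpha\le2$, it follows that $a\le5+3\sqrt2<10$. Thus $\alpha>2$ when $a\ge10$. The same inequality shows that $\alpha\to\infty$ as $a\to\infty$.

In (1.5), take $f=\psi/\sqrt{u_\infty}$, where $\psi^2$ is the density of $\mathcal N(0,1/\alpha)$. This function belongs to the form domain and has norm one. We obtain

$$-\Lambda(p)\le\int\Big[\psi'^2+\Big(\frac{\Phi'^2}4+\Big(p-\frac12\Big)\Phi''\Big)\psi^2\Big]dx=\frac{15}{4\alpha^3}-(p-1)\Big(\alpha-\frac3\alpha\Big).$$

For $\alpha>2$, this and Theorem 1.3 give

$$1<p^*\le1+\frac{15}{4\alpha^2(\alpha^2-3)}<2.$$

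The second point now follows from Theorem 1.2. □
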